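# Proving the Robustness of Guard without Eviction Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Guard is a framework of Chen et al. that makes a learning-augmented caching algorithm $(2H_{k-1}+2)$-robust, preserves its $1$-consistency, and adds constant time per request. Its robustness proof decomposes an eviction graph into chains of two types. We replace that analysis with one observation about a random order: in a phase with $c$ new pages, the old page needed $j$-th furthest in the future can be evicted at random only if it is among the first $c$ of $j$ shuffled pages. The shorter proof also gives the better bound $2H_{k-1}+1$. We show that this constant is exact for every $k\ge3$, which corrects the original tightness claim.

## 1 Introduction

In the *caching* problem, an algorithm serves page requests with room for $k$ pages and pays whenever the requested page is absent. Offline, it is optimal to evict the page whose next request is furthest away [1]. Online, no randomized algorithm has a competitive ratio below $H_k=\sum_{j=1}^k 1/j$ [2], and the simple algorithm Marker of [2] has ratio exactly $2H_k-1$ [3].

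A *learning-augmented* algorithm also receives predictions. Its *consistency* is its ratio when they are perfect, and its *robustness* is its ratio when they are arbitrary. The main result of Chen et al. [4, Corollary 4.2 and Theorem 4.6] is that Guard turns a $1$-consistent algorithm A into an algorithm Guard&A that is $1$-consistent and $(2H_{k-1}+2)$-robust. This paper gives a simpler proof of that result.

### 1.1 Related Work

**Symmetry-based analyses** begin with Fiat et al. [2]. If Marker has seen $c$ new pages in a phase and $j$ old pages are still unrequested, then each of those $j$ pages is absent with probability $c/j$. Evictions chosen by a predictor destroy this symmetry. Fiat et al. also describe Marker using a randomly shuffled queue, and random priorities underlie OnlineMin [5]. We borrow this device.

**Chain-based analyses**, due to Lykouris and Vassilvitskii [6] and Rohatgi [7], follow the sequence of misses caused by each prediction-driven eviction. In Guard a new page can itself be evicted and return, so the chains branch. The proof in [4, Appendix J] therefore builds an eviction graph and establishes five structural properties. It then bounds two types of chain through a recurrence and counts the chains in each component. That proof is the closest earlier work, and the only proof of the theorem that we know.

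**Work-function-based algorithms** have since combined $1$-consistency with robustness $H_k+O(1)$ [8] and then $H_k$ [9]. They build on OnlineMin and on Equitable [3], respectively, and use the analyses of those algorithms. They do not imply the theorem about Guard, and neither gives constant overhead.

This leaves a natural question: *Can Guard be analyzed as directly as Marker, although its evictions are not symmetric?*

### 1.2 Our Contributions

**A Simpler Proof.** We show that the classical estimate $c/j$ still bounds the probability of a *random* eviction, whatever A does (Lemma 4.3). Summing over $j$ gives robustness, with no graph, chains, recurrence or potential function. The argument also allows for the fact that Guard's phases are random. The two remaining ingredients are standard, and we reprove them: the exchange argument for consistency from [4], and the phase lower bounds on the optimum in the style of [2, 10].

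**The Exact Constant.** *For every A, Guard&A is $(2H_{k-1}+1)$-robust, with no additive term* (Theorem 4.4). Thus the bound of [4] holds, but the assertion that it is tight does not. Theorem 4.5 shows that the new constant is tight for $k\ge3$.

## 2 Preliminaries

A sequence $\sigma$ of $n$ requests arrives at times $1,\dots,n$. It is fixed in advance, independently of the algorithm's random choices. The cache starts empty. On a miss the requested page must be loaded, and one page is evicted if the cache is full. The cost is the number of misses, and $\mathrm{OPT}$ denotes both an optimal offline schedule and its cost. We assume $k\ge2$, since for $k=1$ there is no choice to make.

An algorithm is *$\delta$-robust* if its expected cost is at most $\delta\cdot\mathrm{OPT}$ for all sequences and all predictions. The base algorithm A may be randomized. Its predictions and choices may depend on all of $\sigma$ and on the run so far, but not on Guard's future random choices.

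## 3 Prefix Optimality and 1-Consistency

**Definition 3.1.** An algorithm is *$1$-consistent* if, under perfect predictions, its cost on every prefix of $\sigma$ is the optimal cost of that prefix.

This is the meaning used in the proof of [4, Proposition 4.1]. The consistency theorem is false if optimality is required only at the end of $\sigma$. For example, take $k=2$ and $\sigma=a,b,c,a,b$. Evicting $a$ for $c$ and then $c$ for $a$ has the optimal cost $4$. Guard, defined below, overrides the second eviction, evicts $b$, and pays $5$.

The definition covers the *RB-following* algorithms singled out in [4]. Fix a run of Belady's rule. A page is currently a *0-page* if that run keeps it from its latest request until its next request, or until the end if there is none. Otherwise it is a *1-page*. Under perfect predictions, an RB-following algorithm chooses a 1-page for eviction whenever it holds one. The next fact is known [4, 11].

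**Proposition 3.2.** *RB-following algorithms are $1$-consistent.*

*Proof.* On a miss, the algorithm cannot hold $k$ 0-pages, since Belady's cache would then have to hold them together with the requested page. So it never evicts a 0-page, and it hits whenever Belady's run hits. Every prefix of that run obeys Belady's rule for that prefix, and is therefore optimal [1]. ∎

## 4 Guard: A Random-Order Analysis

### 4.1 Insights and Overview

We first recall the framework of [4].

> **Algorithm 1: Guard&A.** Initially $\mathcal U=\emptyset$. On a request for page $p$:
>
> 1. If $p$ is absent and the cache is full:
>    - **(a)** If $\mathcal U=\emptyset$, begin a new phase: unguard every page and put all $k$ cached pages in $\mathcal U$.
>    - **(b)** If $p$ was evicted in the current phase, evict a uniformly random page of $\mathcal U$ and guard $p$. This is a *random eviction*.
>    - **(c)** If it was not, let A evict an unguarded cached page. This is an *A-eviction*.
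> 2. Load $p$ if it is absent. Remove $p$ and any evicted page from $\mathcal U$.

After step (a), $\mathcal U$ is a nonempty set of unguarded cached pages, so steps (b) and (c) are well defined.

Number the phases $0,1,\dots,Q$. Phase $0$ precedes the first eviction, and a request that begins a phase belongs to it. In a given phase, a page is *old* if it is cached at the start, and *new* if it is requested but not old. Let $c_q$ be the number of distinct new pages in phase $q$. Both $Q$ and $c_q$ are random variables. Three observations apply to each phase $q\ge1$.

**Observation 1: There are exactly $c_q$ A-evictions.** A requested page is absent without having been evicted in the phase precisely when it is a new page, requested for the first time in the phase.

**Observation 2: There are as many holes as new pages.** Call a page a *hole* if it was evicted in the phase and is currently absent. After any request, if $c$ new pages have arrived so far, the cache holds $k$ of the $k+c$ old and new pages. The other $c$ are the holes.

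**Observation 3: One shuffle per phase suffices.** The first request of the phase causes an A-eviction and leaves $k-1$ pages in $\mathcal U$. Give these pages a uniformly random order, hidden from A and the predictor. Let each random eviction take the first page still in $\mathcal U$.

This does not change the distribution of the run. By induction, the order on $\mathcal U$ remains uniform given the run so far. Indeed, removals caused by requests or by A do not consult the order. At a random eviction the first page is uniform in $\mathcal U$, and given that page the others are uniformly ordered.

**Implementation.** Keep the cached pages in an array with three blocks: $\mathcal U$, the other unguarded pages, and the guarded pages. A hash table stores each page's position and the phase of its last eviction. Beginning a phase moves two block boundaries, sampling from $\mathcal U$ takes one random index, and every other update takes $O(1)$ swaps. With unit-cost hashing and sampling, Guard adds $O(1)$ time per request to the work done by A.

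### 4.2 Preserving 1-Consistency

**Proposition 4.1.** *If A is $1$-consistent, then under perfect predictions Guard&A behaves exactly as A does. In particular, it is $1$-consistent.*

*Proof.* The two algorithms agree until the first random eviction. Suppose this occurs at time $t$, on a request for a page $p$ last evicted at time $s$ in the same phase. Then A also misses at time $t$. Take any page $b$ that is in $\mathcal U$ when this request arrives. It has been neither requested nor evicted in the phase.

Change A's schedule by evicting $b$ instead of $p$ at time $s$. Neither page is requested strictly between $s$ and $t$, so all other evictions before $t$ can be copied, and the miss at time $t$ becomes a hit. This contradicts the optimality of A on the first $t$ requests. ∎

### 4.3 Bounding Robustness

**Lemma 4.2.** *In every run, $\sum_{q=0}^Q c_q\le2\,\mathrm{OPT}$ and $Q\le\mathrm{OPT}$.*

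*Proof.* Let $1\le q\le Q$. All $k$ old pages of phase $q$ were requested in phase $q-1$. For $q=1$ this holds because the cache starts empty. For $q>1$, an unrequested cached page would have remained in $\mathcal U$.

Thus phases $q-1$ and $q$ together request at least $k+c_q$ distinct pages, and OPT misses at least $c_q$ times in them. It also misses $c_0$ times in phase $0$. Adding these bounds counts each miss at most twice.

Next, let $s_q$ be the time of the first request of phase $q$. The interval $[s_{q-1},s_q]$ requests at least $k+1$ distinct pages, so OPT misses in $(s_{q-1},s_q]$. These $Q$ half-open intervals are disjoint. ∎

Now fix a phase $q\ge1$, and condition on the run up to and including its first request and eviction. Name the pages then in $\mathcal U$ as $u_1,\dots,u_{k-1}$, so that their next request times satisfy
$$T_1\ge T_2\ge\dots\ge T_{k-1}.$$
Here $T_j=n+1$ if $u_j$ is never requested again, and ties are broken by a fixed rule. The naming is independent of the shuffle. The following lemma replaces the eviction graph.

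**Lemma 4.3.** *Under this conditioning, $u_j$ is removed by a random eviction in phase $q$ with probability at most $\mathbb E[c_q]/j$.*

*Proof.* Let $m$ be the number of distinct pages, other than the old pages of phase $q$, that are requested in $[s_q,T_j)$. We count them whether or not the phase lasts that long, so $m$ is not random. None of $u_1,\dots,u_j$ is requested in this interval. Hence:

$(*)$ *During phase $q$ and before time $T_j$, each of $u_1,\dots,u_j$ that has left $\mathcal U$ is a hole.*

Suppose $u_j$ is evicted at random, which can only happen before $T_j$. Every page that precedes it in the shuffle has already left $\mathcal U$. By $(*)$, $u_j$ and its predecessors among $u_1,\dots,u_j$ are now all holes. By Observation 2 there are at most $m$ holes. So $u_j$ is among the first $m$ of these $j$ pages in the shuffle, an event of probability $\min(m,j)/j$.

It remains to check that $\min(m,j)\le c_q$ in every outcome. If the phase contains all of $[s_q,T_j)$, then $c_q\ge m$. Otherwise $\mathcal U$ becomes empty before $T_j$. Then $(*)$ gives $j$ holes, so $c_q\ge j$. ∎

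**Theorem 4.4.** *For every A, Guard&A is $(2H_{k-1}+1)$-robust, and hence $(2H_{k-1}+2)$-robust.*

*Proof.* Let $X_q$ be the cost of phase $q$. Then $X_0=c_0\le H_{k-1}c_0$. For $q\ge1$, each miss causes one eviction. There are $c_q$ A-evictions, and the random evictions remove distinct pages among $u_1,\dots,u_{k-1}$. Bound the probability for $u_1$ by $1$ and apply Lemma 4.3 to the others. Under the conditioning above,
$$\mathbb E[X_q]\;\le\;\mathbb E[c_q]+1+\sum_{j=2}^{k-1}\frac{\mathbb E[c_q]}{j}\;=\;H_{k-1}\,\mathbb E[c_q]+1 .$$

Put $X_q=c_q=0$ for $q>Q$. Averaging over the histories in which phase $q$ begins gives, without conditioning,
$$\mathbb E[X_q]\le H_{k-1}\,\mathbb E[c_q]+\Pr[Q\ge q]\qquad(1\le q\le n).$$
Summing over all phases and applying Lemma 4.2,
$$\mathbb E\Big[\sum_{q}X_q\Big]\;\le\;H_{k-1}\,\mathbb E\Big[\sum_q c_q\Big]+\mathbb E[Q]\;\le\;(2H_{k-1}+1)\,\mathrm{OPT}.\qquad∎$$

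The proof never uses the rule that A must spare guarded pages. The same bound therefore holds without that rule.

### 4.4 Tightness

BlindOracle [6] evicts the eligible page with the latest predicted next request. Under perfect predictions it follows Belady's rule, so it is $1$-consistent. The instance below has two new pages and one offline miss per phase, an idea taken from the lower bound for Marker in [3].

**Theorem 4.5.** *For $k\ge3$, Guard&BlindOracle is not $\delta$-robust for any $\delta<2H_{k-1}+1$, even if an additive constant is allowed.*

*Proof.* Take distinct pages $v_1,v_2,\dots$ and a set $Z=\{z_3,\dots,z_{k-1}\}$ of $k-3$ further pages. For $i=0,1,\dots,N$, round $i$ requests
$$v_{i+2},\quad v_{i+1},\quad v_{i+4},\quad v_{i+2},\quad z_{k-1},\dots,z_3 .$$
The first and fourth requests of each round carry the prediction "never again". All other requests carry earlier predicted times. Round $0$ fills the cache.

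*Offline cost.* At the first request of round $1$, evict $v_1$ for $v_3$. At the third request of each round $i\ge1$, evict $v_{i+1}$ for $v_{i+4}$, which leaves $\{v_{i+2},v_{i+3},v_{i+4}\}\cup Z$. All other requests after round $0$ are hits, so $\mathrm{OPT}\le k+1+N$.

*Online cost.* We show inductively that round $i\ge1$ starts with $\mathcal U=\emptyset$ and cache $\{v_i,v_{i+1},v_{i+3}\}\cup Z$. This holds for $i=1$. The round begins a phase, and its first four requests all miss:

1. On $v_{i+2}$, BlindOracle evicts $v_{i+1}$, leaving $\mathcal U=\{v_i,v_{i+3}\}\cup Z$.
2. On $v_{i+1}$, a random eviction leaves $|\mathcal U|=k-2\ge1$.
3. On $v_{i+4}$, BlindOracle evicts the unguarded page $v_{i+2}$.
4. On $v_{i+2}$, there is a second random eviction.

Just before $z_j$ is requested, the two holes lie among the $j$ pages $v_i,v_{i+3},z_3,\dots,z_j$. The other $j-2\ge1$ of these pages form $\mathcal U$, so the phase continues. Both holes were evicted at random, so they are the first two of these $j$ pages in the shuffle. Thus $z_j$ misses with probability $2/j$.

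At the end of the round the holes are $v_i$ and $v_{i+3}$, and $\mathcal U$ is empty. This completes the induction. Each round $i\ge1$ has expected cost
$$4+\sum_{j=3}^{k-1}\frac2j=2H_{k-1}+1,$$
and letting $N\to\infty$ proves the theorem. ∎

**The original tightness claim.** The example in [4, Appendix J] charges OPT one miss per two phases, which Lemma 4.2 rules out. In that example OPT serves a new page and still ends the phase with all $k$ old pages. This costs a second miss unless OPT may *bypass* the cache, that is, pay for a request without loading the page.

Against a bypassing optimum, $2H_{k-1}+2$ is indeed exact. The first inequality of Lemma 4.2 holds with the same proof, and $Q\le\sum_q c_q$. The last display in the proof of Theorem 4.4 then gives the upper bound.

For the lower bound, let round $i$ request $w_{i\bmod2},y_k,\dots,y_2$, and let the predictions always select $y_k$ for eviction. Each round after the first is a phase. Its first two requests miss, and each later $y_j$ misses with probability $1/j$, for an expected cost of $H_{k-1}+1$. A schedule that always bypasses $w_1$ pays once per two rounds.

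## 5 Conclusion

The robustness of Guard follows from shuffling the old pages once per phase and counting holes. This recovers the consistency, robustness and overhead guarantees of [4], and it determines the worst-case robustness of the framework to be $2H_{k-1}+1$ for $k\ge3$. We have not treated the smoothness bounds or the extension ExGuard of [4]. It would be interesting to know whether their analyses can also dispense with chains.
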